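# THE CONVERGENCE REGION OF A RESOLVENT ALGORITHM FOR GENERALIZED NONLINEAR VARIATIONAL INCLUSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We determine, apart from its boundary, the set of parameters for which the resolvent algorithm of Siddiqi and Ahmad converges in all real Banach spaces. Let $P<1$ be a Lipschitz constant of $I-g$, let $L$ be the product of the Lipschitz constants of $f$ and $T$, and let $0<\rho\le1$ be the step. The algorithm converges linearly if $L+P\sqrt{4/\rho-3}<1$. If the opposite strict inequality holds, it can cycle in a finite-dimensional $\ell_p$ space. We also find the threshold for single-valued data. For relaxed strongly accretive mappings and a suitable step, we raise the admissible size of $P$ from the order of the inverse square of the condition number to the order of its inverse. This last bound is optimal up to a factor of 20.

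2000 Mathematics Subject Classification: 49J40, 47H06, 47J25.

**1. Introduction.** Many constrained equilibrium problems can be written as variational inclusions and solved by iterating a resolvent. Noor [15] proposed a projection iteration for variational inequalities whose constraint is imposed on the value $g(x)$ of a nonlinear mapping. Hassouni and Moudafi [9] replaced the projection by a resolvent. Verma [17] and Ahmad and Ansari [1] admitted set-valued terms, and Alber and Yao [2] worked in uniformly smooth Banach spaces. In the same setting, Siddiqi and Ahmad [16] solved the inclusion $0\in g(x)-f(w)+A(g(x))$, $w\in T(x)$, by the iteration

$$x_{n+1}=x_n-g(x_n)+R^A_\rho[(1-\rho)g(x_n)+\rho f(w_n)]. \tag{1.1}$$

Their conditions make each step shorter than the preceding one by a fixed factor. Such one-step estimates remain the usual tool outside Hilbert spaces; see, for example, [8] for $g=I$.

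In this paper we ask how far these conditions can be relaxed. Suppose that $A$ is m-accretive, $I-g$ has Lipschitz constant $P<1$, and $L$ is the product of the Lipschitz constants of $f$ and $T$. For $0<\rho\le1$, the method of [16, Theorem 4.5] gives the condition $L+P(2/\rho-1)<1$ in terms of these parameters. We prove that

$$L+P\sqrt{4/\rho-3}<1 \tag{1.2}$$

suffices in every real Banach space. Whenever the left side exceeds one, we construct a periodic run of (1.1) in a space satisfying the smoothness hypothesis of [16]. Single-valued data have a threshold of their own, which we also determine.

Small steps are needed in the setting of [16, Theorem 4.3], where $f$ is relaxed strongly accretive with constant $\nu$. Put $P_0=(1+\nu)/(1+\nu+L)$, an inverse condition number. The estimate of [16] requires $P<5P_0^2$. We prove convergence for $P\le P_0/20$ with an explicit step, while for $P>P_0$ the inclusion may have no solution. In Hilbert spaces, a tolerance of the order $P_0$ was obtained for quasi-variational inequalities by Nesterov and Scrimali [14], using a two-level method, and by Wachsmuth [18], using a change of variables. Our result concerns the unmodified iteration in an arbitrary Banach space.

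The proofs compare all pairs of iterates by a recursion of the kind introduced by Crandall and Liggett [7] and Kobayashi [11]. Related recursions give rates of asymptotic regularity for Krasnosel'skii–Mann iterations [3, 6], also in the presence of errors [5]. The idea of realizing such a recursion in a maximum norm and then extending the mappings comes from Bravo and Cominetti [4]. In our problem the errors are generated by the iterates themselves, and this feedback produces the thresholds.

**2. Preliminaries and formulations.** Let $E\ne\{0\}$ be a real Banach space with normalized duality mapping $J$. We write $CB(E)$ for the family of nonempty closed bounded subsets of $E$, and $D$ for the Hausdorff metric. The space $\mathbb R^d$ with the $p$-norm is denoted by $\ell_p^d$. For $2\le p<\infty$, its modulus of smoothness is at most $(p-1)t^2/2$.

DEFINITION 2.1. A mapping $A:E\to2^E$ is *accretive* if, whenever $u\in A(x)$ and $v\in A(y)$, there is $j\in J(x-y)$ with $\langle u-v,j\rangle\ge0$. It is *m-accretive* if, in addition, $I+\rho A$ is onto for every $\rho>0$. In that case $R_\rho^A=(I+\rho A)^{-1}$ is single-valued and nonexpansive.

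DEFINITION 2.2 [16]. A mapping $f:E\to E$ is *relaxed strongly accretive* with respect to $T:E\to CB(E)$, with constant $\nu\ge0$, if

$$\langle f(u)-f(v),j\rangle\le-\nu\|x-y\|^2 \tag{2.1}$$

for all $x,y\in E$, $u\in T(x)$, $v\in T(y)$, and $j\in J(x-y)$.

We consider the generalized nonlinear variational inclusion problem.

GNVIP: find $x\in E$ and $w\in T(x)$ such that $0\in g(x)-f(w)+A(g(x))$.

Our standing hypothesis is as follows.

(H) The mapping $A$ is m-accretive, $e=I-g$ is Lipschitz with constant $P\in(0,1)$, $f$ is Lipschitz with constant $\lambda$, and $T:E\to CB(E)$ is $D$-Lipschitz with constant $\eta$. We put $L=\lambda\eta$.

Lipschitz constants need not be the least possible ones. Under (H), $g$ is a strongly accretive bijection with a Lipschitz constant $\delta\le1+P$, and $g^{-1}$ has Lipschitz constant $1/(1-P)$.

REMARK 2.3. In [16], $P$ is estimated by $(1-2k+64C\delta^2)^{1/2}$, where $k$ is the accretivity constant of $g$ and $Ct^2$ bounds the modulus of smoothness. Taking $t=2$ shows that $C\ge1/4$. Since $k\le\delta$, this estimate is at least $\sqrt{15/16}$, whereas the proof of [16, Theorem 4.3] needs it to be less than $1/2$. We therefore make all comparisons with the more favorable form of the conditions in which $P$ is any Lipschitz constant of $I-g$.

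LEMMA 2.4 [12]. *A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Hence the same is true of mappings into $\ell_\infty^d$.*

The next observation is known in essence; see [10].

LEMMA 2.5. *Under* (H) *and* (2.1), *the value $B(x)=-f(w)$ does not depend on $w\in T(x)$. The mapping $B$ has Lipschitz constant $L$, and $\nu\le L$.*

PROOF. Let $u,u'\in T(x)$, $z=f(u)-f(u')$, and $j\in J(z)$. Choose $v_t\in T(x-tz)$ with $v_t\to u'$ as $t\downarrow0$. By (2.1), $\langle f(u)-f(v_t),j\rangle\le0$, and in the limit $\|z\|^2\le0$. The other assertions follow from (H) and (2.1). $\square$

**3. Iterative algorithm and basic estimates.** The following algorithm is well defined by Nadler's selection argument [13].

ALGORITHM 3.1 [16]. Take $\rho>0$, $x_0\in E$, and $w_0\in T(x_0)$. Compute $x_{n+1}$ by (1.1), and choose any $w_{n+1}\in T(x_{n+1})$ such that

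$$\|w_{n+1}-w_n\|\le\Big(1+\frac1{n+1}\Big)D(T(x_n),T(x_{n+1})). \tag{3.1}$$

Any resulting sequence $(x_n,w_n)$ is called a *run*. For $n\ge1$, put $y_n=x_n-e(x_{n-1})$ and $d_n=e(x_{n-1})-e(x_n)$. Then $g(x_n)=y_n+d_n$, and (1.1) says that

$$(1-\rho)g(x_n)+\rho f(w_n)\in y_{n+1}+\rho A(y_{n+1}). \tag{3.2}$$

DEFINITION 3.2. A *gauge* is a concave nondecreasing sequence $X(s)$, $s=0,1,2,\dots$, with $X(0)=0$ and $X(1)=1$. Given $\theta\in[0,1)$, we put

$$\Omega(s)=(1+\theta)X(s)-\theta\,[X(s+1)+X(s-1)],\qquad s\ge1. \tag{3.3}$$

Every gauge is subadditive and satisfies $(1-\theta)X(s)\le\Omega(s)\le2X(s)$.

LEMMA 3.3. *Let $0\le\theta<1$.*

(i) *If $\alpha,\gamma\ge0$ and $\theta\alpha+\gamma>0$, there is a gauge such that*

$$a\,\Omega(s)=2\theta\alpha+\gamma s,\qquad a=\alpha\Big(\sqrt{\frac{1+3\theta}{1-\theta}}-1\Big)+\frac{\gamma}{1-\theta}. \tag{3.4}$$

(ii) *If $0<P<1$, there is a gauge such that*

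$$(1-P)\Omega(s)=2\theta P+\Big[(1-\theta)(1-P)-\frac{4\theta P^2}{1+P}\Big]X(s). \tag{3.5}$$

PROOF. (i) Let $r\in[0,1)$ solve $\theta r^2-(1+\theta)r+\theta=0$. Then
$$2\theta(1-r)=\sqrt{(1-\theta)(1+3\theta)}-(1-\theta).$$
Define $X$ by $(1-\theta)aX(s)=2\theta\alpha(1-r^s)+\gamma s$. This is a gauge. The operation in (3.3) annihilates $r^s$ and multiplies affine sequences by $1-\theta$, which gives (3.4).

(ii) Take $r=(1-P)/(1+P)$ and $X(s)=(1-r^s)/(1-r)$. Then $\Omega(s)=(1-\theta)X(s)+\theta(1-r)r^{s-1}$. Substituting $r^s=1-(1-r)X(s)$ gives (3.5). $\square$

LEMMA 3.4. *Let $\mathcal A$ be accretive, $0\le\theta<1$, and $\tau=2\theta/(1+\theta)$. Let $X$ be a gauge and $a,b\ge0$. Suppose that vectors $y_0,\dots,y_N$ and $c_0,\dots,c_{N-1}$ satisfy*

$$\theta y_n+c_n\in y_{n+1}+\mathcal A(y_{n+1}), \tag{3.6}$$

*that $\|c_m-c_n\|\le a\,\Omega(m-n)$ for $m>n$, and that $\|y_m-y_0\|\le bX(m)$ for all $m$. Then*

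$$\|y_m-y_n\|\le(a+b\tau^n)X(m-n),\qquad0\le n\le m\le N. \tag{3.7}$$

PROOF. Let $n<m<N$. By accretivity, there is $j\in J(y_{m+1}-y_{n+1})$ with
$$\|y_{m+1}-y_{n+1}\|^2\le\langle\theta(y_m-y_n)+c_m-c_n,\,j\rangle.$$
Add $\theta\langle y_{m+1}-y_{n+1},j\rangle$ to both sides and regroup the terms on the right. This gives

$$(1+\theta)\|y_{m+1}-y_{n+1}\|\le\theta\|y_{m+1}-y_n\|+\theta\|y_m-y_{n+1}\|+\|c_m-c_n\|. \tag{3.8}$$

We prove (3.7) by induction on the sum of the indices. It is clear if the indices coincide or the smaller one is zero. With $s=m-n$, the induction hypothesis and concavity bound the right side of (3.8) by

$$\begin{aligned}
\theta(a+b\tau^n)[X(s+1)+X(s-1)]+a\,\Omega(s)
&\le(1+\theta)aX(s)+2\theta b\tau^nX(s)\\
&=(1+\theta)(a+b\tau^{n+1})X(s).
\end{aligned}$$

This is (3.7) for the pair $(m+1,n+1)$. $\square$

For a run and a gauge, define

$$V(n,N)=\max_{n\le i<j\le N}\frac{\|x_j-x_i\|}{X(j-i)}, \tag{3.9}$$

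with the value zero if $N\le n$. We say that a run *converges linearly* if its distance to its limit is $O(q^n)$ for some $q<1$.

PROPOSITION 3.5. *Assume* (H). *Let a run satisfy* (3.6) *for $n\ge1$, with some accretive $\mathcal A$, some $\theta\in[0,1)$, and some vectors $c_n$. Suppose that there are a gauge, a number $0\le a<1-P$, and an integer $n_0\ge1$ such that*

$$\|c_m-c_n\|\le a\,\Omega(m-n)\,V(n-1,m+1),\qquad m>n\ge n_0. \tag{3.10}$$

*Then the run converges linearly to a solution of GNVIP.*

PROOF. Fix $n_0\le i<N$ and put $V=V(i-1,N)$. For $i\le m\le N$, the definition of $y_m$ gives $\|y_m-y_i\|\le2VX(m-i)$. Apply Lemma 3.4 to $y_i,\dots,y_N$. For $i\le n<m\le N$, we obtain

$$\|x_m-x_n\|\le\|y_m-y_n\|+P\|x_{m-1}-x_{n-1}\|\le(a+P+2\tau^{n-i})VX(m-n).$$

Choose an integer $k\ge2$ with $q_0=a+P+2\tau^{k-1}<1$. Then $V(n+k,N)\le q_0V(n,N)$ for all $n\ge n_0-1$. Writing $V_N=V(n_0-1,N)$, we conclude that

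$$\|x_{n+1}-x_n\|\le C_0q^nV_N,\qquad n_0-1\le n<N, \tag{3.11}$$

where $C_0$ and $q<1$ do not depend on $N$.

Choose $n_1\ge n_0$ with $C_0\sum_{n\ge n_1}q^n\le1/2$. Since $X(s)\ge1$ for $s\ge1$,

$$V_N\le\sum_{n<N}\|x_{n+1}-x_n\|\le\sum_{n<n_1}\|x_{n+1}-x_n\|+\tfrac12V_N.$$

Thus $V_N$ is bounded, and (3.11) shows that $x_n$ converges linearly to some $x$. By (3.1), $w_n$ converges linearly to some $w$. The distance from $w$ to $T(x)$ is at most $\|w-w_n\|+\eta\|x_n-x\|$, so $w\in T(x)$. Passing to the limit in (1.1) gives $g(x)=R_\rho^A[(1-\rho)g(x)+\rho f(w)]$, which is equivalent to GNVIP. $\square$

**4. Existence and convergence results.** The results of this section need neither smoothness of $E$ nor the assumption, made in [16, Theorem 4.3], that the resolvent is a retraction.

THEOREM 4.1. *Assume* (H), *and let $\delta$ be a Lipschitz constant of $g$. Suppose that, for some $\theta\in[0,1)$,*

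$$P\sqrt{\frac{1+3\theta}{1-\theta}}+\frac{|1-\rho-\theta|\,\delta+\rho L}{1-\theta}<1. \tag{4.1}$$

*Then GNVIP has a solution, and every run of Algorithm 3.1 converges linearly to a solution.*

PROOF. By (3.2), relation (3.6) holds with $\mathcal A=\rho A$ and
$$c_n=\theta d_n+(1-\rho-\theta)g(x_n)+\rho f(w_n).$$
Choose $L'>L$ such that (4.1) remains true with $L'$ in place of $L$, and choose $n_0$ with $L(1+1/n_0)\le L'$. Put $\gamma=|1-\rho-\theta|\delta+\rho L'$. Take the gauge of Lemma 3.3(i) with $\alpha=P$. Its constant $a$ is less than $1-P$.

Let $m>n\ge n_0$ and $V=V(n-1,m+1)$. Every step between $x_{n-1}$ and $x_{m+1}$ has length at most $V$. Hence $\|d_m\|,\|d_n\|\le PV$. Summing the increments of $g(x_i)$ and $f(w_i)$ for $n\le i<m$, and using (3.1), gives

$$\|c_m-c_n\|\le[2\theta P+\gamma(m-n)]V=a\,\Omega(m-n)V.$$

Proposition 3.5 applies. $\square$

COROLLARY 4.2. *Under* (H), *the conclusion of Theorem 4.1 holds in each of the following cases:*

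(i) *$0<\rho\le1$ and $L+P\sqrt{4/\rho-3}<1$;*

(ii) *$\rho\ge1$ and $\rho(1+P+L)<2$.*

PROOF. Take $\theta=1-\rho$ in case (i). Take $\theta=0$ and $\delta=1+P$ in case (ii). $\square$

REMARK 4.3. For $\rho\le1$, the choice $\theta=0$ in (4.1) gives the condition $P+(1-\rho)\delta+\rho L<1$ of [16, Theorem 4.5]. With $\delta=1+P$, this is $L+P(2/\rho-1)<1$.

No Lipschitz estimate for a single step can do better in terms of $P$, $L$, and $\rho$. Indeed, on $\ell_\infty^2$ take the resolvent $R_\rho^A(s,t)=(t,t)$, together with $e(s,t)=P(t,-t)$, $f=I$, and $T(s,t)=\{L(t,t)\}$. The iteration is linear, and it sends $(1,1)$ to a vector with first coordinate $P+(1-\rho)(1+P)+\rho L$. Thus Corollary 4.2(i) gives convergence in cases where the iteration map increases some distances.

When $f(w)$ is determined by $x$, more is true.

THEOREM 4.4. *Assume* (H). *Suppose that $f(w)=h(x)-\beta x$ for all $x\in E$ and $w\in T(x)$, where $\beta\ge0$ and $h$ has Lipschitz constant $L_h$. If $0<\rho\le1/(1+\beta)$ and*

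$$L_h+(1+2\beta)P+\Big(\frac1\rho-1-\beta\Big)\frac{4P^2}{1+P}<1+\beta, \tag{4.2}$$

*then every run converges linearly to a solution of GNVIP.*

PROOF. Put $\theta=1-\rho(1+\beta)$. For $w\in T(x)$,

$$(1-\rho)g(x)+\rho f(w)=\theta g(x)-\rho\beta e(x)+\rho h(x). \tag{4.3}$$

So (3.6) holds with $\mathcal A=\rho A$ and $c_n=\theta d_n-\rho\beta e(x_n)+\rho h(x_n)$. Take the gauge of Lemma 3.3(ii). Then $\|c_m-c_n\|\le\Sigma(m-n)V(n-1,m+1)$, where
$$\Sigma(s)=2\theta P+\rho(\beta P+L_h)X(s).$$
By (3.5),

$$(1-P)\Omega(s)-\Sigma(s)=\Gamma X(s), \tag{4.4}$$

where $\Gamma$ is $\rho$ times the difference between the right and left sides of (4.2). Since $\Gamma>0$ and $X\ge\Omega/2$, condition (3.10) holds with $a=1-P-\Gamma/2$. $\square$

For example, let $\rho=1/2$ and $P=1/4$. The one-step estimate permits $L<1/4$. Corollary 4.2 permits $L<1-\sqrt5/4\approx0.44$. For single-valued $T$, Theorem 4.4 with $\beta=0$ permits $L<0.55$.

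THEOREM 4.5. *Assume* (H), *and let $f$ be relaxed strongly accretive with respect to $T$ with constant $\nu$. Put $P_0=(1+\nu)/(1+\nu+L)$. If*

$$P\le\frac{P_0}{20},\qquad\rho=\frac{P_0}{20(1+\nu+L)}, \tag{4.5}$$

*then every run converges linearly to a solution $(x,w)$ of GNVIP, and the component $x$ of a solution is unique.*

PROOF. Let $B$ be as in Lemma 2.5. Following the change of variables used in [18], put $G=I+B\circ g^{-1}$. This mapping has Lipschitz constant $M=1+L/(1-P)$.

Let $u=g(x)$, $u'=g(x')$, and $z=x'+u-u'$. Then $z-x'=u-u'$ and
$$\|x-z\|=\|e(x)-e(x')\|\le\frac{P}{1-P}\|u-u'\|.$$
Split $B(x)-B(x')$ at $B(z)$ and use (2.1). For every $j\in J(u-u')$, we obtain

$$\langle G(u)-G(u'),j\rangle\ge\mu\|u-u'\|^2,\qquad\mu=1+\nu-\frac{LP}{1-P}. \tag{4.6}$$

Condition (4.5) gives

$$\mu\ge\tfrac{18}{19}(1+\nu),\qquad\rho\mu\ge\tfrac9{190}P_0^2,\qquad P+\rho M\le\tfrac{39}{380}P_0. \tag{4.7}$$

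Thus $A+G-\mu I$ is accretive with $\mu>0$. GNVIP reads $0\in(A+G)(g(x))$, so $x$ is unique.

Put $\theta=1/(1+\rho\mu)$. The left side of (3.2) is $y_n+d_n-\rho G(g(x_n))$. Add $\rho G(y_{n+1})$ to both sides and multiply by $\theta$. We obtain (3.6) with

$$\mathcal A=\theta\rho(A+G-\mu I),\qquad c_n=\theta\big[d_n+\rho G(y_{n+1})-\rho G(g(x_n))\big].$$

Since $y_{n+1}-g(x_n)=x_{n+1}-x_n$, we have, for any gauge,
$$\|c_m-c_n\|\le2\theta(P+\rho M)V(n-1,m+1).$$
Use Lemma 3.3(i) with $\alpha=P+\rho M$ and $\gamma=0$. By (4.7), condition (3.10) holds with

$$a=(P+\rho M)\Big(\sqrt{1+\frac4{\rho\mu}}-1\Big)\le\frac{2(P+\rho M)}{\sqrt{\rho\mu}}\le\frac{39}{190}\sqrt{\frac{190}{9}}<0.944.$$

As $1-P\ge0.95$, Proposition 3.5 applies. $\square$

REMARK 4.6. The proof of [16, Theorem 4.3] requires $0<\rho\le1$ and

$$(2-\rho)P+\big[(1-\rho)^2-2\rho(1-\rho)\nu+64C\rho^2L^2\big]^{1/2}<1.$$

Even if $64C$ is replaced by $1$, the bracket is at least $1-t$, where $t=(1+\nu)^2/(1+2\nu+L^2)\le1$. Hence this condition forces $P<t\le5P_0^2$. Theorem 4.5 therefore improves the order of the admissible $P$ as $P_0\to0$.

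**5. Examples of nonconvergence.** The bound in Corollary 4.2(ii) is sharp on the real line. For $A=0$, $g(x)=(1+P)x$, $f=I$, and $T(x)=\{-Lx\}$, the algorithm multiplies $x_n$ by $1-\rho(1+P+L)$. We now show that (1.2) and (4.2) are sharp as well.

THEOREM 5.1. *Let $0<P<1$, and suppose that one of the following holds:*

(a) *$L\ge0$, $0<\rho\le1$, and $L+P\sqrt{4/\rho-3}>1$;*

(b) *$\beta,L_h\ge0$, $0<\rho\le1/(1+\beta)$, and the left side of* (4.2) *exceeds the right side.*

*Then there are a space $E=\ell_p^d$ with $2\le p<\infty$, a single-valued Lipschitz m-accretive mapping $A$, a mapping $g$ such that $I-g$ has Lipschitz constant $P$, and a mapping $T$, for which Algorithm 3.1 with $f=I$ has a periodic run with $x_n$ nonconstant.*

*In case* (a), *$T$ has compact convex values and is $D$-Lipschitz with constant $L$. In case* (b), *$T(x)=\{h(x)-\beta x\}$, where $h$ has Lipschitz constant $L_h$.*

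PROOF. In case (a), set $\beta=0$ and $L_h=L$. In both cases, put $\theta=1-\rho(1+\beta)$. Choose $0<P'<P$ and $0\le L'\le L_h$, with $L'<L_h$ unless $L_h=0$, such that the assumed strict inequality remains true for $P'$ and $L'$.

*Step 1: choice of the gauge.* In case (a), take the gauge of Lemma 3.3(i) with $\alpha=P'$ and $\gamma=\rho L'$, and put $W(s)=s$. In case (b), take the gauge of Lemma 3.3(ii) for $P'$, and put $W=X$. Let

$$\Sigma(s)=2\theta P'+\rho\beta P'X(s)+\rho L'W(s).$$

There is $a>1-P'$ such that $\Sigma(s)\ge a\,\Omega(s)$ for all $s\ge1$. In case (a), this is (3.4). In case (b), it follows from (4.4), where now $\Gamma<0$, and from $X\ge\Omega/2$.

Replace $X(s)$ by $X(\min\{s,S\})$, where $S\ge2$ is a large integer. For $s\le S$, the only change in $\Sigma$ or $\Omega$ is that $\Omega(S)$ increases by

$$\theta[X(S+1)-X(S)]\le\frac{\theta X(S)}S\le\frac{\theta\,\Omega(S)}{(1-\theta)S}.$$

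We can therefore fix $S$ so that the truncated gauge satisfies

$$\Sigma(s)>(1-P')\Omega(s),\qquad1\le s\le S. \tag{5.1}$$

*Step 2: the cycle.* Let $N=2S+1$, and let $|i-j|$ denote the cyclic distance on $\mathbb Z_N$. Both $X(|i-j|)$ and $W(|i-j|)$ are metrics. We define vectors $y_j,e_j,h_j\in\mathbb R^d$ for $j\in\mathbb Z_N$, where $d=N+NS$. There are two kinds of coordinates.

For each $i\in\mathbb Z_N$, there is a coordinate in which

$$y_j=(1-P')X(|j-i|),\qquad e_j=P'X(|j-i|),\qquad h_j=0. \tag{5.2}$$

There is also one coordinate for each unordered pair of distinct indices. Such a pair can be written uniquely as $(m,n)$ with $m=n+s$ and $1\le s\le S$. Prescribe functions $u$ and $v$ by the following table.

| $j$ | $n-1$ | $n$ | $m-1$ | $m$ |
|---|---|---|---|---|
| $u(j)$ | $X(s)-X(s+1)$ | $0$ | $X(s-1)$ | $X(s)$ |
| $v(j)$ | $X(s)-1$ | $X(s)$ | $1$ | $0$ |

When $s=1$, the two middle columns refer to the same index and agree. Both functions are $1$-Lipschitz for the metric $X(|i-j|)$. This follows from the inequalities

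$$\begin{gathered}
0\le X(t+1)-X(t)\le1\quad(t\ge0),\qquad 0\le X(s-1)+X(s+1)-X(s)\le X(s),\\
0\le X(s)-1\le X(s-1),\qquad|X(s)-2|\le X(s).
\end{gathered}$$

For $s=S$, note that $|m-(n-1)|=S$ and $X(S+1)=X(S)$. Extend $u$ and $v$ to $\mathbb Z_N$ by Lemma 2.4. With a small $\varepsilon>0$, define in this coordinate

$$y_j=(1-P')u(j)+\varepsilon(\mathbf 1_{j=m}-\mathbf 1_{j=n}),\qquad e_j=P'v(j),\qquad h_j=L'W(|j-n|). \tag{5.3}$$

Finally, put

$$x_j=y_j+e_j,\qquad z_j=\theta(y_{j-1}+e_{j-1}-e_j)-\rho\beta e_j+\rho h_j-y_j. \tag{5.4}$$

The coordinates (5.2) give the first of the following inequalities, and the other two hold coordinatewise:

$$\begin{gathered}
\|x_i-x_j\|_\infty\ge X(|i-j|),\\
\|e_i-e_j\|_\infty\le P'X(|i-j|),\qquad\|h_i-h_j\|_\infty\le L'W(|i-j|).
\end{gathered} \tag{5.5}$$

*Step 3: the accretive mapping.* Fix a pair $(m,n)$ as above. In its own coordinate, $y_m-y_n$ equals $(1-P')X(s)+2\varepsilon$. In every other coordinate, its absolute value is at most $(1-P')X(s)+\varepsilon$, because distinct pairs share at most one index. Thus the maximum norm of $y_m-y_n$ is attained in exactly one coordinate.

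By the table and (5.4), the value of $z_m-z_n$ in that coordinate is

$$\begin{aligned}
&\theta(1-P')[X(s-1)+X(s+1)-X(s)]+2\theta P'\\
&\qquad+\rho\beta P'X(s)+\rho L'W(s)-(1-P')X(s)+O(\varepsilon)\\
&\quad=\Sigma(s)-(1-P')\Omega(s)+O(\varepsilon).
\end{aligned}$$

By (5.1), we may fix $\varepsilon$ so that this value is positive for every pair. For sufficiently small $\sigma>0$, the map $y_j\mapsto y_j-\sigma z_j$ is then a strict contraction on the finite set $\{y_j\}$ in the maximum norm. Extend it by Lemma 2.4 to a strict contraction $Q$ of $\ell_\infty^d$, and put

$$A=\frac{I-Q}{\sigma\rho}.$$

Then $\rho A(y_j)=z_j$.

*Step 4: the remaining data.* By (5.5) and Lemma 2.4, there is a $P'$-Lipschitz mapping $e$ on $\ell_\infty^d$ with $e(x_{j-1})=e_j$. Put $g=I-e$. In case (b), there is likewise an $L'$-Lipschitz mapping $h$ with $h(x_{j-1})=h_j$.

Passing to the $p$-norm multiplies Lipschitz constants by at most $d^{1/p}$. Choose a finite $p\ge2$ so large that $Q$ remains a strict contraction, $d^{1/p}P'\le P$, and $d^{1/p}L'\le L_h$. Then $A$ is Lipschitz and accretive on $\ell_p^d$. It is m-accretive by the contraction principle.

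Put $w_j=h_{j+1}-\beta x_j$. In case (b), define $T(x)=\{h(x)-\beta x\}$. Then $w_j\in T(x_j)$, and (3.1) is automatic.

In case (a), define $T(x)=Lx+K$, where $K$ is the convex hull of the points $w_j-Lx_j$. Then $w_j\in T(x_j)$. We have $D(T(x),T(x'))=L\|x-x'\|_p$, the lower bound being obtained by maximizing over $K$ a functional that norms $x-x'$. By (5.5),

$$\|w_{j+1}-w_j\|_p\le d^{1/p}L'\le L\|x_{j+1}-x_j\|_p=D(T(x_j),T(x_{j+1})),$$

so (3.1) holds again.

In both cases, $g(x_{j-1})=y_{j-1}+e_{j-1}-e_j$, and (5.4) gives

$$(1-\rho)g(x_{j-1})+\rho w_{j-1}=y_j+z_j=y_j+\rho A(y_j).$$

Hence (1.1) takes $x_{j-1}$ to $e_j+y_j=x_j$. The points $x_j$ are distinct by (5.5), so we have a run of period $N$. $\square$

REMARK 5.2. If $P+L<1$ in case (a), the inclusion just constructed has a solution, by Corollary 4.2 with step $1$. The failure is then due to the step alone. For $L=0$, the inclusion $0\in g(x)+A(g(x))$ has exactly one solution. The algorithm always finds it when $4P^2/(1+3P^2)<\rho\le1$, and it can cycle when $0<\rho<4P^2/(1+3P^2)$.

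The last example shows that Theorem 4.5 has the correct order, even when the space is smooth and the resolvent is a retraction.

EXAMPLE 5.3. Let $0\le\nu\le L$ and $P_0<P<1$, with $P_0$ as in Theorem 4.5. For $p\ge2$ and $\omega=1/p$, give $\mathbb R^2$ the norm
$$\|(s,t)\|=(\omega|s|^p+(1-\omega)|t|^p)^{1/p}.$$
This space is isometric to $\ell_p^2$. The mapping $\Pi(s,t)=(\omega s+(1-\omega)t)(1,1)$ is a projection of norm one. Put $A(y)=\ker\Pi$ for $y$ in the range of $\Pi$, and $A(y)=\emptyset$ otherwise. Then $A$ is m-accretive and $R_\rho^A=\Pi$ for every $\rho>0$. Define

$$B(s,t)=\frac{L+\nu}2(s,t)-\frac{L-\nu}2\,\omega^{1/p}(s,s),\qquad f=I,\qquad T(x)=\{-Bx\}.$$

The second term of $B$ has operator norm at most $(L-\nu)/2$. Hence $T$ has Lipschitz constant $L$, and (2.1) holds. GNVIP is equivalent to $(I+\Pi B)x=e(x)$.

Let $u=(L+1+\nu,\,L-1-\nu)$. As $p\to\infty$, the norm tends to the maximum norm, and $(I+\Pi B)u\to(1+\nu)(1,-1)$. Therefore
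$$\frac{\|(I+\Pi B)u\|}{\|u\|}\longrightarrow P_0.$$
For large $p$, there is consequently a linear mapping $e_0$ of rank one with $\|e_0\|\le P$ and $e_0u=(I+\Pi B)u$. The matrix $I+\Pi B-e_0$ is singular. Choose $z$ outside its range, and put $g(x)=x-e_0x-z$.

Then (H) holds and GNVIP has no solution. Since the limit of a convergent run is a solution, no run converges for any $\rho$. Taking $\nu=L\to\infty$ also shows that the bound $P<1/2$ in [16, Theorem 4.3] cannot be raised uniformly in $\nu$ and $L$, even when $f\circ T$ is a multiple of the identity.

REMARK 5.4. The exponent $p$ and the dimension in Theorem 5.1 depend on the parameters, so a particular Banach space may have a larger convergence region. We have not decided the cases of equality in (1.2) and (4.2), nor found the best constant in place of $20$ in Theorem 4.5.
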